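# Short Proofs of the Sample Complexity Bounds for Exact Ranking from Noisy Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Liu and Shroff gave lower and upper bounds on the number of noisy pairwise comparisons needed to rank $n$ items exactly when the noise levels are unknown and unequal. This paper gives short, self-contained proofs of both. All three terms of the lower bound follow from one Cauchy–Schwarz inequality on a decision tree, with no reductions and no imported lower bounds. The upper bound follows from an insertion rule that tests a weighted median and counts votes. We also make the quantifiers in the lower bound explicit, and show by examples that its stronger readings are false.

## 1 Introduction

### 1.1 Background and motivation

In active ranking, a learner repeatedly picks two items and observes a random winner. It must recover the whole order with a prescribed confidence, without being told how noisy any pair is. Ren, Liu and Shroff [17] identified three costs of this task: reaching the confidence, sharing the allowed error among many pairs, and discovering the noise levels.

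Their lower bound imports three results on sequential testing [3, 9, 16], transfers them from Gaussian arms to comparisons where needed, and passes through two auxiliary problems. Their algorithm nests three subroutines around a random walk on a tree. The proofs below need only the inequalities of Cauchy–Schwarz, Markov, Jensen and Hoeffding.

### 1.2 Models and problem statement

There are $n\ge2$ items. An *array* consists of numbers $p_{i,j}=1-p_{j,i}\in[0,1]$ for $i\ne j$. Item $i$ wins a comparison with $j$ with probability $p_{i,j}$, independently of the past. An array $I$ is an *instance* if it has a ranking $r(I)=(r_1\succ\dots\succ r_n)$ with $p_{r_a,r_b}>1/2$ whenever $a<b$.

**Definition.** A possibly randomized algorithm is *$\delta$-correct* if, on every instance $I$, it stops and returns $r(I)$ with probability at least $1-\delta$.

Put $\Delta_{i,j}=|p_{i,j}-1/2|$ and $\Delta_i=\min_{j\ne i}\Delta_{i,j}$. The *adjacent gaps* are $d_k=\Delta_{r_k,r_{k+1}}$ for $1\le k<n$. Let $\tilde\Delta_i=d_{k(i)}$ be the smallest adjacent gap involving item $i$. Each $k$ equals $k(i)$ for at most two items. With natural logarithms, define

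$$W=\sum_i\tilde\Delta_i^{-2},\qquad L=\sum_i\tilde\Delta_i^{-2}\log\log\tilde\Delta_i^{-1},$$

$$H=\min\Big\{\sum_i\tilde\Delta_i^{-2}\log\frac1{z_i}\;:\;z_i>0,\ \sum_i z_i\le1\Big\}.$$

These depend only on $d=(d_1,\dots,d_{n-1})$, and $W\le2\sum_kd_k^{-2}$.

An instance has *strong stochastic transitivity* (SST) if $p_{i,k}\ge\max\{p_{i,j},p_{j,k}\}$ whenever $i\succ j\succ k$. In that case $\Delta_i=\tilde\Delta_i$. It is a *multinomial logit* (MNL) instance if $p_{i,j}=\theta_i/(\theta_i+\theta_j)$ for some positive scores $\theta_i$.

Every $d\in(0,1/2]^{n-1}$ is realized by the instance $I_d$ with ranking $1\succ\dots\succ n$ and

$$\frac{p_{b,a}}{p_{a,b}}=\rho_a\cdots\rho_{b-1}\quad(a<b),\qquad \rho_k=\frac{1-2d_k}{1+2d_k}.$$

This instance has SST, and it is MNL when all $d_k<1/2$.

### 1.3 Main results

First, Theorem 1 proves the lower bound of [17], which is written there as

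$$\tilde\Omega(L)+\Omega\big(W\log(1/\delta)+H\big).\tag{1}$$

The symbol $\tilde\Omega$ permits a negligible set of exceptional gap scales. The statement needs care: the term $H$ is false if asserted for every labeled instance, and the definition of $\tilde\Omega$ needs a correction. Theorem 1 supplies the quantifiers, and Appendix A shows that each restriction is necessary.

Second, Theorem 3 extends the proof to pairwise algorithms that are only required to work on MNL instances.

Third, Theorem 5 proves the upper bound of [17] with exactly its original hypotheses and conclusion. The listwise extensions of [17] are not treated here.

## 2 Related works

Feige et al. [10] settled noisy sorting with a known common gap, and [17] extended their tree search to unknown gaps. Lou et al. [15] later gave a different algorithm, designed for instances without SST.

The comparison with a nearby instance in Step 2 below is standard [14, 16]. The iterated logarithm goes back to Farrell [9]. Step 4 uses the idea of Chen and Li [3] of counting nearly disjoint ranges of sample sizes under a tied instance. That idea was developed in [4] and by Aronow, Kallus and Lopatto [1], whose argument for Gaussian best-arm identification is the closest to ours. They use the chain rule for relative entropy and a separately truncated process. We instead use the classical second-moment change of measure, as in Chapman and Robbins [2], which controls both ends of a range without truncation. Averaging over labels and swapping two of them, as in Step 3, appears for bandits in Simchowitz, Jamieson and Recht [19].

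Searching by weighted medians goes back to Horstein [12]. The versions closest to ours are [6, 7, 8], and the shrinking of the total weight in Lemma 4 is their argument. They also update weights when a query answers "here", which requires a separate treatment of heavy positions. We only record a vote, much like the leaf counters of [17]. This removes the heavy case and also guards against a wrong guess of the gap. Trying geometrically smaller guesses with summable error probabilities is taken from [13, 17].

## 3 Lower bound analysis

### 3.1 Generic lower bound for $\delta$-correct algorithms

Fix a $\delta$-correct algorithm. Let $N$ be its number of comparisons, and let $N_F$ count those made on a set $F$ of pairs. For each instance $I$, fix any event $G_I$ with $\mathbb P_I(G_I)\ge1-\delta$ on which the algorithm stops and returns $r(I)$. Put

$$T(I)=\mathbb E_I[N\mathbf 1_{G_I}],\qquad T_F(I)=\mathbb E_I[N_F\mathbf 1_{G_I}].$$

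A lower bound on $T(I)$ applies both to the expected cost $\mathbb E_IN$ and to high-probability guarantees such as Theorem 5.

**Theorem 1 (Lower bound).** *There is an absolute constant $c>0$ such that the following hold for every $\delta\in(0,1/12)$ and every $\delta$-correct algorithm.*

*(a) Every instance satisfies $T(I)\ge cW\log(1/\delta)$.*

*(b) For every $d$, the average of $T$ over the $n!$ relabelings of $I_d$ is at least $cH$.*

*(c) Let $\gamma\in(0,1)$ and let $M$ be a positive integer. For $k<n$ and $1\le j\le M$, choose any $d_{k,j}$ with $e^j\le 1/d_{k,j}<e^{j+1}$. Fix a ranking and any compatible probabilities for the non-adjacent pairs. Consider the grid of $M^{n-1}$ instances with $d_k\in\{d_{k,1},\dots,d_{k,M}\}$ for each $k$. All but at most $6nM^{n-2+\gamma}$ of them satisfy $T(I)\ge c\gamma L$.*

*Moreover, if $\delta=O(n^{-\alpha})$ or $\max_{i,j}\tilde\Delta_i/\tilde\Delta_j=O(n^{1/2-\alpha})$ for a constant $\alpha>0$, then $W\log(1/\delta)+H=\Omega(W\log(n/\delta))$.*

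**Remark.** (i) Let $T^*(d)$ be the supremum of $T$ over instances with adjacent gaps $d$. Then $T^*(d)\ge\frac c2(W\log(1/\delta)+H)$ for every $d$. Outside the exceptional grid points,

$$T^*(d)\ge\tfrac c3\big(\gamma L+W\log(1/\delta)+H\big).$$

This is (1). With $\gamma=1/2$, the constants are absolute and the exceptional fraction is at most $6n/\sqrt M$.

(ii) The supremum may be restricted to SST instances, by making the non-adjacent pairs noiseless in (c). Theorem 5 then matches the bound under either condition in the last sentence of Theorem 1.

**Proof of Theorem 1.**

**Step 1: one inequality.** Call an array $Q$ *$(F,\kappa)$-close* to $I$ if they agree outside $F$ and, on each pair of $F$, the probabilities $p$ of $I$ and $p'$ of $Q$ satisfy

$$(p-p')^2\le\kappa\,p'(1-p').$$

**Lemma 2.** *Let $Q$ be $(F,\kappa)$-close to $I$.*

*(i) If the algorithm stops with $N_F\le m$ on the event $E$, then $\mathbb P_Q(E)\ge e^{-\kappa m}\,\mathbb P_I(E)^2$.*

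*(ii) If $\mathbb P_Q(\text{return }r(I))\le x\le1/12$, then $T_F(I)\ge\log(1/x)/(8\kappa)$.*

*Proof.* (i) Fix the algorithm's random seed, so that it becomes a decision tree, possibly infinite. Delete the edges with $p'=0$, which also have $p=0$. Label each remaining edge by $p^2/p'$, multiplied by $e^{-\kappa}$ if its pair lies in $F$. The labels leaving any node sum to at most $1$, because

$$\frac{p^2}{p'}+\frac{(1-p)^2}{1-p'}=1+\frac{(p-p')^2}{p'(1-p')}$$

and $1+\kappa\le e^\kappa$. So the products of the labels along the paths to the leaves $\ell$ also sum to at most $1$:

$$\sum_\ell\frac{\mathbb P_I(\ell)^2}{\mathbb P_Q(\ell)}\,e^{-\kappa N_F(\ell)}\le1.$$

Cauchy–Schwarz over the leaves in $E$ gives $\mathbb P_I(E)^2\le e^{\kappa m}\mathbb P_Q(E)$. By Jensen's inequality, this survives averaging over the seed.

(ii) Assume $T_F(I)<\infty$. By Markov's inequality, $E=G_I\cap\{N_F\le4T_F(I)\}$ has $\mathbb P_I(E)\ge\frac{11}{12}-\frac14=\frac23$. Thus (i) gives $x\ge\frac49e^{-4\kappa T_F(I)}$, and the claim follows from $\frac49\ge\sqrt x$. $\square$

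We will use two observations. First,

$$\mathbb P_Q(\text{return }r)\le\delta\quad\text{if $Q$ is a limit of instances whose rankings differ from $r$.}\tag{2}$$

Indeed, the probability of returning $r$ within $m$ comparisons is a polynomial in the array, and it is at most $\delta$ on those instances. Pass to the limit, then let $m\to\infty$.

Second, multiplying the odds $p/(1-p)$ by $\Lambda>0$ gives $p'=p\Lambda/(1-p+p\Lambda)$. Substitution shows that

$$(p-p')^2=p(1-p)(\Lambda+\Lambda^{-1}-2)\cdot p'(1-p').\tag{3}$$

**Step 2: part (a).** Let $F$ consist of the single pair $\{r_k,r_{k+1}\}$, and obtain $Q$ from $I$ by making this pair fair. Then $Q$ is $(F,4d_k^2)$-close to $I$. It is also a limit of instances in which this pair is reversed. By (2) and Lemma 2(ii),

$$T_F(I)\ge\frac{\log(1/\delta)}{32d_k^2}.$$

Summing over $k$ gives $T(I)\ge W\log(1/\delta)/64$.

**Step 3: part (b).** Let $J$ be a uniformly random relabeling of $I_d$, and assume that $\bar T=\mathbb E\,T(J)$ is finite.

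The array in which every pair is fair is $(\text{all pairs},1)$-close to $J$. Under it, the $n!$ rankings are returned with probabilities that sum to at most $1$, and each is at most $\delta$ by (2). Lemma 2(ii), Jensen's inequality and $n!\ge n^{n/2}$ give

$$\bar T\ge\tfrac18\log n!\ge\tfrac1{32}\,n\log(2n).\tag{4}$$

Let $K=\{k:d_k\le1/4\}$. For $k\in K$, obtain $J^k$ from $J$ by exchanging the labels of the items in positions $k$ and $k+1$. This affects only the set $F_k$ of pairs containing at least one of these items, and it multiplies their odds by factors in $[\rho_k^2,\rho_k^{-2}]$. Since

$$\tfrac14(\rho_k^{-1}-\rho_k)^2=\frac{16d_k^2}{(1-4d_k^2)^2}\le32d_k^2,$$

identity (3) shows that $J^k$ is $(F_k,32d_k^2)$-close to $J$.

The map $J\mapsto J^k$ is an involution, so

$$x_k:=\mathbb E\,\mathbb P_{J^k}(\text{return }r(J))=\mathbb E\,\mathbb P_J(\text{return }r(J^k)).$$

For each $J$, the rankings $r(J^k)$ are distinct wrong answers. Hence $\sum_{k\in K}x_k\le\delta$.

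Each probability in the last display is at most $\delta$, and every pair lies in at most four of the sets $F_k$. Lemma 2(ii) and Jensen's inequality therefore give

$$4\bar T\ge\sum_{k\in K}\frac{\log(1/x_k)}{256\,d_k^2}.\tag{5}$$

In the definition of $H$, take $z_i=x_{k(i)}$ if $k(i)\in K$, and $z_i=1/(2n)$ otherwise. Then $\sum_iz_i\le2\delta+\frac12\le1$. By (4) and (5),

$$H\le2\sum_{k\in K}d_k^{-2}\log\frac1{x_k}+16n\log(2n)\le2560\,\bar T.$$

**Step 4: part (c).** Fix $k$ and all adjacent gaps except $d_k$. This gives a line of instances $I_1,\dots,I_M$ in the grid. They share the ranking $r$, and they share the set $F$ and the array $Q$ of Step 2. Moreover, $Q$ is $(F,\kappa_j)$-close to $I_j$ with $\kappa_j=4e^{-2j}$.

Put $\lambda=\frac\gamma5\log(M+1)$, and call $j$ *cheap* if $\kappa_jT_F(I_j)\le\lambda$. For cheap $j$, let

$$E_j=G_{I_j}\cap\{1<\kappa_jN_F\le4\lambda\}.$$

Under $I_j$, the part of $G_{I_j}$ with $\kappa_jN_F\le1$ has probability at most $\sqrt{e\delta}<\frac12$, by Lemma 2(i) and (2). The part with $\kappa_jN_F>4\lambda$ has probability at most $\frac14$, by Markov's inequality. So $\mathbb P_{I_j}(E_j)\ge\frac16$, and Lemma 2(i) gives

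$$\mathbb P_Q(E_j)\ge e^{-4\lambda}/36.$$

If a run lies in $s\ge1$ of the events $E_j$, then $e^{2(s-1)}<4\lambda\le e^{2\lambda}$, so $s\le1+\lambda\le e^\lambda$. Every such run returns $r$, so (2) gives $\sum_j\mathbb P_Q(E_j)\le\delta e^\lambda$. Hence at most $36\delta e^{5\lambda}\le6M^\gamma$ indices are cheap.

The grid has $(n-1)M^{n-2}$ lines. Thus all but at most $6nM^{n-2+\gamma}$ of its instances are cheap on no line. Each of these satisfies

$$T(I)\ge\frac{\lambda}{4e^2}\sum_kd_k^{-2}\ge\frac{\gamma\,W\log(M+1)}{40e^2}\ge\frac{\gamma L}{300}.$$

**Step 5: the last assertion.** If $\delta=O(n^{-\alpha})$, then $\log(n/\delta)=O(\log(1/\delta))$.

For the other condition, let $R=\max_{i,j}\tilde\Delta_i/\tilde\Delta_j$. The weights $\tilde\Delta_i^{-2}/W$ sum to $1$, and each is at most $R^2/n$. Jensen's inequality gives

$$H\ge W\log(n/R^2)\ge W(2\alpha\log n-O(1)).$$

Together with $H\ge0$ and $\log(1/\delta)>2$, this proves the assertion. $\blacksquare$

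**Remark.** The proof in [17] starts from an arbitrary instance $I$ and reverses disjoint adjacent pairs, replacing $p$ by $1-p$. Step 3 covers this family too.

Take the odd, or the even, indices in $K$, and let $J$ reverse a uniformly random subset of the corresponding pairs of $I$. Let $J^k$ reverse pair $k$ of $J$. This is again an involution, and it multiplies the odds of one pair by $\rho_k^{\pm2}$. So (5) holds for each parity class, and the numbers $z_i$ now sum to at most $4\delta+\frac12\le1$. Also, (4) holds for the relabelings of $I$. Hence, for every instance $I$, some such reversal or some relabeling of $I$ costs $\Omega(H)$, with $H$ computed from $I$.

### 3.2 Model-specific lower bound

**Theorem 3 (MNL lower bound).** *Let $\delta\in(0,1/12)$, and suppose the algorithm is $\delta$-correct only on MNL instances. Then Theorem 1(a) and (b) hold for MNL instances. Part (c) holds for the instances $I_d$ with $d$ in the grid, with $O_n(M^{n-2+\gamma})$ exceptions.*

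*Proof.* Observation (2) still holds for limits of MNL instances, so Step 3 is unchanged.

For (a), replace $\theta_i$ by the score of an item $j$ with $\Delta_{i,j}=\Delta_i$. The result is a limit of MNL instances with other rankings. Only the set $F$ of pairs containing $i$ is affected. On these pairs,

$$p(1-p)\le\tfrac14-\Delta_i^2,\qquad \Lambda+\Lambda^{-1}-2=\frac{16\Delta_i^2}{1-4\Delta_i^2}.$$

By (3), we may take $\kappa=4\Delta_i^2$. Lemma 2(ii), summed over $i$, gives $2T(I)\ge W\log(1/\delta)/32$.

For (c), let $Q$ be the array given by the formula for $I_d$ with $d_k=0$, and let $F$ contain all pairs. By (3), we may take $\kappa_j=9e^{-2j}$. The count in Step 4 gives $T(I_d)\ge\frac\lambda9\max_ke^{2j_k}$ at all but $6nM^{n-2+\gamma}$ grid points $(j_1,\dots,j_{n-1})$. Discard also the $O_n(M^{n-2})$ points where two indices differ by at most $\log n$. At the remaining points $W\le4e^2\max_ke^{2j_k}$, so $T(I_d)\ge\gamma L/(180e^2)$. $\blacksquare$

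## 4 Algorithms and the upper bound for pairwise ranking

The algorithm inserts the items one at a time into a sorted list $s_1\succ\dots\succ s_l$. The list has $l+1\le n$ *slots*, numbered $0,\dots,l$. Slot $u$ lies between $s_u$ and $s_{u+1}$, where $s_0$ and $s_{l+1}$ are artificial items above and below all others.

To *test the claim $a\succ b$ with $m$ comparisons*, compare the two items $m$ times. The test passes if $a$ wins at least $m/2+2\sqrt m$ times. Tests involving an artificial item pass automatically.

> **Subroutine Insert$(i)$.** For phases $t=1,2,\dots$:
>
> 1. Set $m=2^t$ and $q=\lceil56\log(nt/\delta)\rceil$. Give every slot weight $1$ and no votes.
> 2. Repeat the following step $q$ times. Choose a slot $u$ such that the slots $\le u$ and the slots $\ge u$ each carry at least half the weight. Test $s_u\succ i$ and $i\succ s_{u+1}$, with $m$ comparisons each.
>    - If the first test fails, halve the weights of the slots $\ge u$.
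>    - If only the second fails, halve the weights of the slots $\le u$.
>    - If both pass, give $u$ a vote.
> 3. If some slot has more than $q/2$ votes, insert $i$ there and stop.

**Lemma 4 (Performance of Insert).** *Let $\delta\in(0,1/2)$, and suppose the list is correctly sorted. With probability at least $1-\delta/n$, Insert$(i)$ places $i$ correctly after $O\big(\Delta_i^{-2}(\log\log\Delta_i^{-1}+\log(n/\delta))\big)$ comparisons.*

*Proof.* Call a phase *fine* if $m\ge16\Delta_i^{-2}$. A test *errs* if it passes a false claim, or if it fails a true claim in a fine phase. Either event requires the number of wins to deviate from its mean by at least $2\sqrt m$ in a specified direction. Hoeffding's inequality [11] bounds the probability of such a deviation $y$ by $e^{-2y^2/m}$. So, given the past, a test errs with probability at most $e^{-8}$.

Call a step *faulty* if one of its tests errs. By a union bound over sets of steps, phase $t$ has at least $q/8$ faulty steps with probability at most

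$$2^q(2e^{-8})^{q/8}\le e^{-q/5}\le\frac{\delta}{2nt^2}.$$

These bounds sum to less than $\delta/n$. Assume from now on that every phase has $f<q/8$ faulty steps.

*No phase inserts wrongly.* A wrong slot receives a vote only when a false claim passes. It therefore gets fewer than $q/8$ votes.

*A fine phase inserts correctly.* In a fine phase, a step that is not faulty either votes for the correct slot or halves only wrong slots. So the correct slot keeps weight at least $2^{-f}$. Every halving step multiplies the total weight by at most $3/4$. If there are $h$ halving steps, then

$$2^{-f}\le n(3/4)^h,\qquad\text{so}\qquad h\le3.5\log n+2.5f.$$

The number of votes for the correct slot is therefore at least

$$q-h-f\ \ge\ q-3.5\log n-3.5f\ >\ q-\frac q{16}-\frac{7q}{16}\ =\ \frac q2.$$

*Cost.* The first fine phase $\tau$ has $2^\tau<32\Delta_i^{-2}$. The phases up to $\tau$ use at most $4\cdot2^\tau\lceil56\log(n\tau/\delta)\rceil$ comparisons, which is the stated bound. $\square$

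**Theorem 5 (Upper bound).** *Let $\delta\in(0,1/2)$. Start with one item and add each of the others by Insert. On every instance, with probability at least $1-\delta$, this returns the exact ranking after*

$$O\Big(\sum_i\Delta_i^{-2}\big(\log\log\Delta_i^{-1}+\log(n/\delta)\big)\Big)$$

*comparisons.*

*Proof.* Given that all earlier insertions succeeded, the next one violates the conclusion of Lemma 4 with probability at most $\delta/n$. Add the failure probabilities and the costs. $\blacksquare$

## 5 Conclusion

The lower bound comes from applying Lemma 2 to ties and to adjacent swaps. A tie gives the confidence term, and the same tie viewed from many scales gives the iterated logarithm. Distinct swaps give distinct wrong answers, which yields $H$. In the upper bound, a single count of faulty steps shows both that no phase inserts wrongly and that the first fine phase succeeds.

# Supplementary material

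## A Further discussions

This appendix explains the quantifiers in Theorem 1. None of the proofs above depends on it. Fix $\delta\in(0,1/12)$; implied constants here may depend on $\delta$.

The examples use the classical mixture test [5, 18]. Let $\nu$ be a discrete distribution on $(0,1/2)$, and let $\eta\in(0,1/2)$. To *check* the claim $i\succ i'$, compare the two items repeatedly. After $u$ wins and $v$ losses of $i$, confirm the claim if

$$\sum_g\nu(g)(1+2g)^u(1-2g)^v\ge1/\eta.$$

If the claim is false, this sum is a nonnegative supermartingale starting at $1$. The claim is then confirmed with probability at most $\eta$.

If $p_{i,i'}=1/2+g$ with $\nu(g)>0$, the logarithm of the term for $g$ is a random walk with steps at most $1$ and drift at least $2g^2$. By Wald's identity, the expected cost is at most

$$g^{-2}\Big(1+\log\frac1{\eta\,\nu(g)}\Big).\tag{6}$$

A routine that returns a wrong ranking with probability at most $\delta/2$, but may never stop, can be made $\delta$-correct. As in [1], alternate its comparisons with those of a $\delta/2$-correct algorithm, here Theorem 5, and return the first answer. This at most doubles its cost, so it suffices to describe such routines.

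### A.1 The term $H$ does not hold at every labeled instance

**Example 1.** Check $1\succ2,\ \dots,\ n-1\succ n$ in turn, with $\eta=\delta/2$ and $\nu(2^{-j})=1/(j(j-1))$ for $j\ge2$. Return this order if every claim is confirmed. If the order is wrong, some fixed claim is false, so the error probability is at most $\delta/2$.

On an instance with this ranking and all $d_k=1/4$, the expected cost is $O(n)$ by (6), whereas $H=16n\log n$. So some average or worst case over instances is needed, as in Theorem 1(b). The proof in [17] also places a prior on instances, and [19] makes a similar observation for bandits.

### A.2 The notation $\tilde\Omega$

For functions of $s$ variables, [17] divides each axis into intervals $[e^j,e^{j+1})$. A cell is exceptional if the bound fails anywhere in it. The definition asks for a single constant such that, for every $\gamma>0$, only $o(M^{s-1+\gamma})$ of the first $M^s$ cells are exceptional.

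In the $n$ variables $\tilde\Delta_i^{-1}$, this holds trivially. The two items at the smallest adjacent gap share the same $\tilde\Delta_i$, so only $O_n(M^{n-1})$ cells contain any instance.

The meaningful variables are the $s=n-1$ independent quantities $1/d_k$. Theorem 1(c), applied with $\gamma/2$, gives the required count $o(M^{s-1+\gamma})$ in these variables. It differs from the definition in two ways: its constant depends on $\gamma$, and it counts points of an arbitrary product grid instead of whole cells. Both changes are necessary.

**Example 2 (the constant must depend on $\gamma$).** Let $n=2$. Let $A$ and $B$ be independent positive integers with $\mathbb P(A=a)=2^{-a}$ and $\mathbb P(B=b)=1/(b(b+1))$. Let $\nu$ be the law of $\exp(-B^A)$. Check both orders in alternation with $\eta=\delta/2$, and return the first one confirmed.

If $d_1=e^{-j}$ with $j=b^a$, then (6) gives expected cost $O\big(e^{2j}(a+a^{-1}\log j)\big)$, while $L=2e^{2j}\log j$. Given any $c_0>0$, fix $a$ large enough. The cost is then below $c_0L$ for all sufficiently large $a$-th powers $j$. So at least $M^{1/a}-O(1)$ of the first $M$ cells are exceptional, which is not $o(M^\gamma)$ for $\gamma\le1/a$.

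**Example 3 (grid points cannot be replaced by whole cells).** Let $n=3$. The idea is that the exact value of a large gap can encode the scale of a small one. For an integer $M\ge4$, consider the points

$$(d_1,d_2)=\Big(e^{-j},\ e^{-l}\Big(1-\frac j{2M}\Big)\Big),\qquad M/2<j\le M,\quad 1\le l\le M/4,$$

with $j,l$ integers. They occupy about $M^2/8$ cells. Their second coordinates are at least $e^{-M/4}/(2M)$ apart.

For a proposed ranking $r$, use the following routine.

1. Compare $r_2$ with $r_3$ exactly $\lceil e^M\rceil$ times. Decode a guess $\hat\jmath$ from the listed value of $d_2$ nearest to the empirical gap.
2. Check $r_1\succ r_2$, with half of $\nu$ on $e^{-\hat\jmath}$ and half spread evenly over $e^{-1},\dots,e^{-M}$.
3. Check $r_2\succ r_3$, with $\nu$ uniform on the listed values of $d_2$. Return $r$ if both checks confirm.

This routine errs with probability at most $\eta$. On any instance with ranking $r$ and listed gaps, Chebyshev's inequality gives $\mathbb P(\hat\jmath\ne j)\le4M^2e^{-M/2}$. By (6), the expected cost on such an instance is $O(e^{2j}\log(1/\eta))$.

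Now interleave these routines for all six rankings and all $M_b=\lceil\exp(4^b)\rceil$ with $b\ge1$. Give each routine for $M_b$ one comparison in every $6\cdot2^b$, and take $\eta=\delta2^{-b}/12$. The total error probability is at most $\delta/2$.

At the points listed for $M_b$, every instance has expected cost $O(b2^be^{2j})$, whereas $L\ge(4^b-1)e^{2j}$. Thus, for any constant $c_0>0$ and all large $b$, at least a fraction $1/8-o(1)$ of the first $M_b^2$ cells contain a point where the cost is below $c_0L$.
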